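\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\argmax}{\mathop{\rm argmax}}
\newcommand{\conv}{\mathop{\rm conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{~~\rule[-1pt]{6pt}{6pt}\bigskip}

\title{Convergence of the Unit Step Conditional Gradient Algorithm\\ from the Subgradient Inequality Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for sparse principal component analysis are instances of ConGradU, the conditional gradient method with unit step size for maximizing a convex function over a compact set. We give an elementary proof of the convergence theorem of Luss and Teboulle for this method. The proof evaluates the subgradient inequality at two points, the next iterate and a corner of a cube, and quotes no theorem. In particular, it does without the continuity of convex functions, the existence of a maximizer of the objective, convergent series and the Bolzano--Weierstrass theorem. An example shows that any proof must use the objective outside the convex hull of the feasible set.
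\end{abstract}

\section{Introduction}
We consider the convex maximization problem
$$
(P)\qquad \max\{F(x):\; x\in C\},
$$
where $F:\reals^n\to\reals$ is convex and $C\subset\reals^n$ is nonempty and compact. The function need not be smooth and the set need not be convex. The motivating case is sparse Principal Component Analysis (PCA), in which $F(x)=x^TAx$ with $A$ positive semidefinite, and $C$ consists of the unit vectors with at most $k$ nonzero entries.

Luss and Teboulle \cite{LT} showed that a range of methods for sparse PCA reduce to one scheme, which they named ConGradU: linearize $F$ at the current point and move to a maximizer of the linearization over $C$. Their convergence guarantees rest on a single theorem, restated below as Theorem~\ref{thm:main}. This note has two aims:
\begin{itemize}
\item To prove all of that theorem directly from the definitions.
\item To identify which tools of the earlier proofs are superfluous, and which step cannot be omitted.
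\end{itemize}
The earlier proofs are already short, and we keep their ascent inequality. What we simplify is the analysis needed to get from that inequality to the conclusion.

\subsection{Literature}\label{ss:literature}
The conditional gradient method goes back to Frank and Wolfe \cite{FW}. Mangasarian \cite{Man} analyzed the unit step for (P) over a polyhedron, and Journ\'ee, Nesterov, Richt\'arik and Sepulchre \cite[Theorem 1]{JNRS} treated arbitrary compact sets. The latter bound the optimality gap of each iterate by the increase in $F$, sum these bounds, and compare the sum with $\max_C F$. The same argument appears in \cite[Lemma 2.1]{YS} and, for nonsmooth objectives, in the recent work \cite{PJL}.

The proof in \cite{LT} begins in the same way. It then establishes stationarity of limit points by extracting a convergent subsequence of the solutions of the linear subproblems. This extraction can be avoided by fixing the comparison point first. That is done by Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL} for upper-bound minimization over convex sets, and by Akta\c{s} and Kroer \cite[Theorem 2.4]{AK} for ConGradU with a smooth, strongly convex objective. The general frameworks of Zangwill \cite{Zan} and Polak \cite{Pol} are older sources of such limit point arguments.

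The simplest earlier proof of the whole theorem that we know of is thus a combination: the summation of \cite{JNRS}, followed by the limit argument of \cite{AK}, which does not need strong convexity. We take it as our benchmark. It requires $\max_C F$ to be finite. This is taken for granted in \cite{JNRS}, and is derived in \cite{LT,AK} from continuity of $F$ and compactness of $C$. Continuity is not a hypothesis in the nonsmooth case, so two theorems are involved: continuity of finite convex functions, and the Weierstrass theorem.

\subsection{Outline}
Section~\ref{s:algorithm} states and proves the theorem, and is complete in itself. Section~\ref{s:corner} examines the one step that leaves the feasible set. It shows that such a step is unavoidable, and that ours also handles limit points of nonsmooth problems. Section~\ref{s:conclusion} concludes.

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ for the standard inner product, $\|x\|_1=\sum_i|x_i|$, and $\conv(C)$ for the convex hull of $C$. Superscripts index iterates and subscripts index coordinates. The \emph{corners} of the cube $[-r,r]^n$ are the points of $\{-r,r\}^n$. A limit point of a sequence is the limit of one of its subsequences.

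\section{The Conditional Gradient Algorithm}\label{s:algorithm}

\subsection{Background}
The definitions are those of \cite{LT}. The symbol $F'(x)$ stands for a subgradient of $F$ at $x$, that is, a vector with
\begin{equation}\label{subgrad}
F(y)\ \geq\ F(x)+\langle y-x,F'(x)\rangle\qquad\forall y\in\reals^n.
\end{equation}
For differentiable $F$ it is the gradient. The \emph{gap} at $x\in C$ is
\begin{equation}\label{gap}
\gamma(x):=\max\{\langle v-x,F'(x)\rangle:\; v\in C\}.
\end{equation}
The first-order optimality condition at $x\in C$ reads
$$
(FOC)\qquad \langle v-x,F'(x)\rangle\leq 0\qquad\forall v\in C,
$$
and for continuously differentiable $F$ a point satisfying it is called \emph{stationary}. ConGradU is the iteration
\begin{equation}\label{alg}
x^0\in C,\qquad x^{j+1}\in\argmax\{\langle v-x^j,F'(x^j)\rangle:\; v\in C\},\quad j=0,1,\ldots
\end{equation}
Subgradients and maximizers may be chosen arbitrarily. At $x^j$, both $\gamma$ and (FOC) refer to the subgradient used in step $j$. The stopping test is $\gamma(x^j)=0$. A run that stops is regarded as repeating its last point and subgradient, which is consistent with (\ref{alg}).

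\subsection{Convergence of ConGradU}
The following is the convergence theorem of \cite[Section 3.2]{LT}.

\begin{theorem}\label{thm:main}
Suppose that $F:\reals^n\to\reals$ is convex and $C\subset\reals^n$ is nonempty and compact. Every sequence $\{x^j\}$ produced by ConGradU has these properties.\\
(a) The values $F(x^j)$ are nondecreasing, and $\gamma(x^j)\to0$.\\
(b) If $\gamma(x^j)=0$ for some $j$, the algorithm stops at a point satisfying (FOC). If not, it runs forever and the values $F(x^j)$ increase strictly.\\
(c) If $F$ is continuously differentiable, every limit point of $\{x^j\}$ is stationary.
\end{theorem}

\begin{proof}
\emph{Step 1.} Taking $v=x^j$ in (\ref{gap}) and $y=x^{j+1}$ in (\ref{subgrad}), both at $x=x^j$, gives
\begin{equation}\label{ascent}
0\ \leq\ \gamma(x^j)\ \leq\ F(x^{j+1})-F(x^j).
\end{equation}
This proves monotonicity, and also (b), because $\gamma(x^j)=0$ is (FOC).

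\emph{Step 2.} Enclose $C$ in a cube $[-r,r]^n$, and let $M$ be the largest of the values of $F$ at its corners. In (\ref{subgrad}) at $x=x^j$, take for $y$ a corner whose signs agree with those of the nonzero entries of $F'(x^j)$. Every term of the inner product is then nonnegative, so $F(x^j)\leq F(y)\leq M$. By (\ref{ascent}), for each $\varepsilon>0$ at most $(M-F(x^0))/\varepsilon$ indices can therefore have $\gamma(x^j)\geq\varepsilon$. This proves (a).

\emph{Step 3.} Fix $v\in C$ and a limit point $x^*$, which lies in $C$. Along a subsequence tending to $x^*$, the inequality $\langle v-x^j,F'(x^j)\rangle\leq\gamma(x^j)$ becomes $\langle v-x^*,F'(x^*)\rangle\leq0$, by (a) and the assumed continuity of $F'$. This proves (c).
\end{proof}

Table~\ref{table:tools} compares the tools used here with those used in \cite{LT} and in the benchmark of Section~\ref{ss:literature}.

\begin{table}[h!]
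\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Tool} & \cite{LT} & \cite{JNRS} with \cite{AK} & \textbf{Here}\\ \hline
Subgradient inequality & yes & yes & yes\\
Continuity of finite convex functions & yes & yes & no\\
Weierstrass theorem for $F$ on $C$ & yes & yes & no\\
Convergence of bounded nonnegative series & yes & yes & no\\
Bolzano--Weierstrass theorem & yes & no & no\\ \hline
\end{tabular}
\end{center}
\caption{Tools used, explicitly or implicitly, to prove Theorem~\ref{thm:main}. All three proofs start from a given run of the algorithm, so the existence of subgradients and of the maximizers in (\ref{alg}) is common ground.}
\label{table:tools}
\end{table}

\begin{remark}\label{rem:credit}\rm
(a) Inequality (\ref{ascent}) is the one used in \cite{Man,JNRS,LT}. Step 3 is a direct form of the argument in \cite{RHL,AK}. Counting the iterations with a large gap is a standard device in complexity analysis.

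(b) The substantive change is the use of the corners in Step 2. That a convex function on a cube is bounded by its corner values is classical \cite[Section 32]{Rock}. Indeed, this bound is the opening step of a standard proof that convex functions are continuous \cite{RV}. Written out in full along those lines, the earlier argument starts from an upper bound on cubes, derives continuity, and applies the Weierstrass theorem, only to arrive at an upper bound again. Step 2 removes this detour, and obtains the bound in one line from the subgradient that the algorithm has already computed.

(c) The omitted theorems are not used in disguise. Once the iterates are given, Steps 1 and 2 need only that $C$ is bounded, and Step 3 uses closedness only to place $x^*$ in $C$. Completeness of the real numbers plays no part. The argument applies word for word to a run in a closed bounded subset of $\mathbf{Q}^n$ with rational data, where the last three tools of Table~\ref{table:tools} all fail.
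\end{remark}

\section{The Role of the Corners}\label{s:corner}

\subsection{Compactness Does Not Suffice}
One might hope to delete the cube as well, and to argue from the compactness of $C$ and the behavior of $F$ on $\conv(C)$. The next example rules this out. It satisfies every hypothesis of Theorem~\ref{thm:main}(a), and has a subgradient at every feasible point, except that $F$ may equal $+\infty$ outside $\conv(C)$.

\begin{example}\label{ex}\rm
Let $x^j=(1/j,1/j^2)$ for $j\geq1$, and let $C=\{0\}\cup\{x^j:j\geq1\}$, a compact subset of a parabola. Define affine functions $\ell_j$ on $\reals^2$ by
$$
\ell_j(t,t^2)=j+1-j^2\big((j+1)t-1\big)^2\qquad\forall t\in\reals,
$$
and set $F=\sup_{j\geq1}\ell_j$, which is convex. For all $j,k\geq1$,
$$
\ell_j(x^k)=j+1-(j/k)^2(j+1-k)^2\ \leq\ k,
$$
with equality when $k=j$. The inequality is clear for $k\geq j+1$, and for $k\leq j$ the subtracted term is at least $j+1-k$. Also $\ell_j(0)=j+1-j^2\leq1=\ell_1(0)$.

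The supremum is therefore attained at every point of $C$. Hence $F$ is finite on $\conv(C)$ and has a subgradient at every point of $C$. In particular $F(x^j)=j$, and we may take $F'(x^j)=\nabla\ell_j$. The unique maximizer of $\ell_j$ over $C$ is $x^{j+1}$. So ConGradU started at $x^1$ visits $x^2,x^3,\ldots$, and
$$
\gamma(x^j)=\ell_j(x^{j+1})-\ell_j(x^j)=1\qquad\forall j\geq1.
$$
\end{example}

Every proof of part (a) must thus use the finiteness of $F$ somewhere outside $\conv(C)$. Step 2 uses it at finitely many points.

\subsection{Nonsmooth Objectives}
A slightly larger cube bounds the subgradients too, and this extends part (c) to nonsmooth $F$. Conclusions of this kind are well known in difference-of-convex programming \cite{PL}; see also \cite[Theorem 3.14]{FL} for projected subgradient ascent. They are usually drawn from the local boundedness and the closed graph of the subdifferential. Below, one application of the Bolzano--Weierstrass theorem is enough.

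\begin{proposition}\label{prop:nonsmooth}
Let $F$, $C$ and $\{x^j\}$ be as in Theorem~\ref{thm:main}, with $F$ possibly nonsmooth. Every limit point $x^*$ satisfies (FOC) for some subgradient of $F$ at $x^*$.
\end{proposition}

\begin{proof}
Write $g^j=F'(x^j)$, and in Step 2 choose $r$ so that $C\subset[-(r-1),r-1]^n$. The corner $y$ used there satisfies $(y_i-x^j_i)g^j_i\geq|g^j_i|$ for every $i$, so (\ref{subgrad}) gives
$$
\|g^j\|_1\ \leq\ M-F(x^j)\ \leq\ M-F(x^0).
$$
Pass to a subsequence along which $x^j\to x^*$ and $g^j\to g$. Let $h$ be any subgradient at $x^*$. For every $z\in\reals^n$, two applications of (\ref{subgrad}) yield
$$
F(z)\ \geq\ F(x^j)+\langle z-x^j,g^j\rangle\ \geq\ F(x^*)+\langle x^j-x^*,h\rangle+\langle z-x^j,g^j\rangle.
$$
In the limit, $F(z)\geq F(x^*)+\langle z-x^*,g\rangle$, so $g$ is a subgradient at $x^*$. Finally, $\langle v-x^j,g^j\rangle\leq\gamma(x^j)\to0$ gives $\langle v-x^*,g\rangle\leq0$ for every $v\in C$.
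\end{proof}

This covers, for instance, the $l_0$-penalized PCA iteration of \cite{JNRS}, discussed in \cite[Section 5.3]{LT}. Its objective $\sum_i\max\{\langle b_i,z\rangle^2-s,0\}$, with data vectors $b_i$ and penalty $s>0$, is convex but in general not differentiable.

\section{Concluding Remarks}\label{s:conclusion}
The convergence theorem for ConGradU comes from two substitutions in the subgradient inequality:
\begin{itemize}
\item The next iterate shows that each step raises the objective by at least the gap.
\item A corner of a cube shows that the total rise is bounded.
\end{itemize}
A reader who grants the bound on $F$ in advance will find our proof close to the benchmark in both length and plan. The difference is that this bound is proved here, in one line, and no theorem of real or convex analysis is left to be supplied.

\end{document}
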